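# Sample Recycling for Nested Simulation at Almost Every Loss Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample recycling estimates the loss in all $n$ outer scenarios of a nested simulation from the same $m$ inner samples, weighted by likelihood ratios. Its theory for loss probabilities fixes a threshold and imposes density conditions on the model. We fix the model and ask at which thresholds the method works. Suppose that the conditional standard deviation of the weighted output has a finite moment of some order greater than one. Then, at Lebesgue-almost every threshold, the MSE is $\sigma_1^2/n+\sigma_2^2/m+o(1/n+1/m)$. When both variance components are positive, we also obtain a central limit theorem and single-run confidence intervals. No smoothness or density is assumed, and a moment of order one is not enough. If the loss has a density, a corresponding central limit theorem holds for value-at-risk at almost every level. We also determine how large the exceptional set can be. For square-integrable outputs, a bounded loss density, $n=m$ and $2/3\le a\le1$, the MSE is $O(m^{-a})$ outside a set of zero $(3-2/a)$-dimensional Hausdorff measure. Every such subset of $(0,1)$ is exceptional for some model of this kind.

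*Key words*: nested simulation, likelihood ratio method, loss probability, value-at-risk, central limit theorem, Hausdorff measure

## 1 Introduction

*Nested estimation* concerns the distribution of a conditional expectation $L(X)=\mathbb E[H(X,Y)\mid X]$. In portfolio risk measurement, $X$ describes the market up to a risk horizon, $Y$ describes it afterwards, and $L(X)$ is the loss at the horizon. This article studies the loss probability
$$\rho(t)=\mathbb P(L(X)\ge t)$$
and its inverse, the value-at-risk (VaR).

One line of research gives each scenario its own inner samples. With $\Gamma$ inner samples in total, standard nested simulation attains a mean squared error (MSE) of order $\Gamma^{-2/3}$ (Gordy and Juneja, 2010). That result assumes a smooth joint density for the loss and the rescaled inner error. The multilevel method of Giles and Haji-Ali (2019) improves the rate under density conditions near the threshold.

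A second line shares inner samples between scenarios, by regression (Broadie et al., 2015), kernel smoothing (Hong et al., 2017), or likelihood ratios (Feng and Song, 2020; Feng and Li, 2021; Feng et al., 2022). Feng and Song obtain rates for probabilities and quantiles under the regularity conditions customary in this literature. Our starting point is the green nested simulation (GNS) procedure of Zhang, Feng, Liu and Wang (2022), cited below as ZFLW. For loss probabilities they prove the canonical MSE rate $\Gamma^{-1}$, assuming the Gordy–Juneja condition and a version of it for pairs of scenarios. They note that the former is hard to verify. Their central limit theorem (CLT, Theorem 4.10) also assumes a joint density for $(X,L(X))$. This cannot hold literally, because the pair lies on the graph of $L$.

The closest limit theorems come from statistics, where distribution functions of estimated functions have been studied since at least Barbe et al. (1996). Van der Vaart and Wellner (2007) use a CLT in the supremum norm, a continuous density, and continuously varying conditional laws. Chernozhukov et al. (2018) work at regular values of a continuously differentiable function.

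All of these results impose regularity at the threshold, and some regularity is needed. The scenarios that an inner error moves across the threshold share the same inner samples, so their errors do not average out. Section 5 gives a simple example with a non-normal limit. We therefore ask: *for an arbitrary model, at which thresholds does sample recycling work?* Our contributions are the following.

1. Under one moment condition (Assumption 2.2), the GNS estimator has the canonical MSE rate, with identified constants, at almost every threshold. In the nondegenerate case it satisfies a CLT, and the ZFLW confidence interval is valid for a suitable bandwidth. If the loss has a density, we obtain a CLT for VaR at almost every level.

2. For square-integrable models with a bounded loss density, we characterize the sets of thresholds on which the MSE can fail to be $O(\Gamma^{-a})$, for each $a\in[2/3,1]$.

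3. We show that the exponent in the moment condition cannot be lowered to one. We also show that standard nested simulation has no comparable property. In one model satisfying our assumptions, its MSE exponent is at most $1/2$ at almost every threshold, for every threshold-independent allocation with growing inner sample size.

The influence function we obtain has the conditional-expectation form familiar from quantile sensitivities (Hong, 2009). For a single deterministic perturbation of a uniform loss, the almost-everywhere question is a continuous analogue of the counting problem in ergodic theory (Assani, 1997; Assani et al., 2005). Our counterexample at exponent one comes from the latter paper.

Section 2 describes the estimator. Section 3 analyzes the inner-level error, and Section 4 the risk estimators. Section 5 treats exceptional thresholds and counterexamples, and Section 6 concludes. Longer proofs are in the appendices.

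## 2 The Sample Recycling Estimator

### 2.1 Recycling via Likelihood Ratios

The scenario $X$ may take values in any measurable space. Let $f(y|x)$ be the conditional density of the inner random vector, let $\widetilde f$ be a sampling density, and put $\widehat H(x,y)=H(x,y)f(y|x)/\widetilde f(y)$. From now on, $Y\sim\widetilde f$ is independent of $X$.

**Assumption 2.1.** $H(x,y)f(y|x)=0$ whenever $\widetilde f(y)=0$. The samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are mutually independent copies of $X$ and $Y$.

Then $L(x)=\mathbb E[\widehat H(x,Y)]$, and the GNS procedure computes
$$L_m(x)=\frac1m\sum_{j=1}^m\widehat H(x,Y_j),\qquad \rho_{mn}(t)=\frac1n\sum_{i=1}^n\mathbf 1\{L_m(X_i)\ge t\}.$$
As in ZFLW, the budget $\Gamma=m$ counts inner samples and not the $mn$ likelihood ratios. We abbreviate $L(X)$, $L_m(X)$, $L(X_i)$ and $L_m(X_i)$ to $L$, $L_m$, $L_i$ and $L_{m,i}$.

### 2.2 The Moment Condition

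Let $\|\cdot\|$ be the norm of $\mathcal L^2(\widetilde f)$, and let $\mathcal L_0^2$ be the separable subspace of mean-zero functions. Define
$$\xi_x(y)=\widehat H(x,y)-L(x),\qquad v(x)=\|\xi_x\|.$$
Thus $v=v(X)$ is the conditional standard deviation of the weighted output.

**Assumption 2.2.** $\mathbb E[v^\theta]<\infty$ for some $\theta>1$.

We fix such a $\theta$ in $(1,2)$ and discard the null set where $v=\infty$. If $\mathbb E[\widehat H^2]<\infty$, every $\theta\in(1,2)$ is allowed.

For $\zeta\in\mathcal L^2_0$, write $\bar\zeta=m^{-1}\sum_j\zeta(Y_j)$. Then $L_m(x)=L(x)+\bar\xi_x$, and
$$\mathbb E[\bar\zeta^{\,2}]=\|\zeta\|^2/m.\tag{2.1}$$
We write $\mathbb P_X$ for probability conditional on $Y_1,\dots,Y_m$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. Constants $c,C>0$ may depend on the model and the threshold, but not on $m$ or $n$.

## 3 Asymptotic Analysis for the Inner-Level Error

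Assumptions 2.1 and 2.2 hold throughout this section, whose proofs are in Appendix A. We study
$$\rho_m(t)=\mathbb P_X(L_m\ge t),$$
the GNS estimator with infinitely many outer scenarios.

Fix $t$ and let $\delta=|L-t|$. For a nonnegative function $V$ of the scenario, set
$$D_t[V]=\limsup_{r\downarrow0}\frac{\mathbb E[V;\delta\le r]}r,\qquad M_t[V]=\sup_{r>0}\frac{\mathbb E[V;\delta\le r]}r.$$
If $V$ is integrable, these two quantities are finite or infinite together. Let $c_\theta=\theta/(\theta-1)$. The identity $\delta^{-\theta}=\theta\int_\delta^\infty u^{-\theta-1}du$ gives
$$r^{\theta-1}\,\mathbb E[V\delta^{-\theta};\delta>r]\le\theta r^{\theta-1}\int_r^\infty \frac{\mathbb E[V;\delta\le u]}{u^{\theta+1}}\,du\le c_\theta M_t[V].\tag{3.1}$$
For integrable $V$, the middle expression also shows that the upper limit of the left side as $r\downarrow0$ is at most $c_\theta D_t[V]$.

The usual approach smooths the indicator function. We leave the indicator unchanged and approximate the inner noise by one with finitely many types, to which the ordinary delta method applies.

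**Definition 3.1.** A threshold $t$ is *regular* if, for every $\epsilon>0$, there are a finite measurable partition $A_1,\dots,A_K$ of the scenario space and $\zeta_1,\dots,\zeta_K\in\mathcal L_0^2$ such that:

(I) each function $G_k(u)=\mathbb P(L\ge u,\ X\in A_k)$ is differentiable at $t$;

(II) $D_t[\|\xi_X-\xi'_X\|^\theta]\le\epsilon$, where $\xi'_x=\zeta_k$ for $x\in A_k$.

**Lemma 3.2.** *Lebesgue-almost every $t$ is regular. At a regular $t$, the derivative $p(t)=-\rho'(t)$ exists, $M_t[1+v^\theta]<\infty$, and the following limit exists in $\mathcal L_0^2$:*
$$\varphi_t=\lim_{r\downarrow0}\frac1{2r}\,\mathbb E[\xi_X;\delta\le r].\tag{3.2}$$

When $L$ has a density, $\varphi_t=p(t)\,\mathbb E[\widehat H(X,\cdot)-t\mid L=t]$ for almost every $t$.

The next result linearizes $\rho_m$. It allows a small shift of the threshold, which is needed for VaR.

**Proposition 3.3.** *Let $t$ be regular. Along any deterministic sequence $(m,r,s)$ with $m^{-1/2}\le r\to0$ and $|s|\le r$,*
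$$\rho_m(t+s)=\rho(t)-p(t)s+\bar\varphi_t+o_p(r).$$

Convergence in probability does not control the MSE, because one unusually large inner output can move many scenarios across the threshold at once. The following lemma controls this effect.

**Lemma 3.4.** *For almost every $t$, the sequence $m(\rho_m(t)-\rho(t))^2$, $m\ge1$, is uniformly integrable.*

## 4 Asymptotic Analysis for the Risk Estimators

All limits in this section are taken as $\min\{m,n\}\to\infty$. At a regular threshold, define
$$W_{mn}(t)=\frac1n\sum_{i=1}^n\big(\mathbf 1\{L_i\ge t\}-\rho(t)\big)+\frac1m\sum_{j=1}^m\varphi_t(Y_j).$$
Its variance is
$$\sigma_{mn}^2(t)=\frac{\sigma_1^2(t)}n+\frac{\sigma_2^2(t)}m,\qquad\sigma_1^2(t)=\rho(t)(1-\rho(t)),\qquad\sigma_2^2(t)=\|\varphi_t\|^2.$$

For deterministic $s\to0$, define $e_{mn}(s)$ by
$$\rho_{mn}(t+s)=\rho_m(t+s)+\frac1n\sum_{i=1}^n\big(\mathbf 1\{L_i\ge t\}-\rho(t)\big)+e_{mn}(s).\tag{4.1}$$
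Given the inner samples, $e_{mn}(s)$ is the centered average of the i.i.d. variables $\mathbf 1\{L_{m,i}\ge t+s\}-\mathbf 1\{L_i\ge t\}$. At a regular threshold $\mathbb P(\delta=0)=0$, and $L_m\to L$ in probability. Therefore
$$\mathbb E[e_{mn}(s)^2]\le n^{-1}\,\mathbb P(\delta\le|L_m-L|+|s|)=o(n^{-1}).\tag{4.2}$$

### 4.1 Asymptotic Bias and Mean Squared Error

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Then, for Lebesgue-almost every $t$,*
$$\mathbb E\big[(\rho_{mn}(t)-\rho(t)-W_{mn}(t))^2\big]=o(m^{-1}+n^{-1}).\tag{4.3}$$
*Moreover, $\mathrm{Bias}[\rho_{mn}(t)]=o(m^{-1/2})$ and*
$$\mathrm{MSE}[\rho_{mn}(t)]=\frac{\sigma_1^2(t)}n+\frac{\sigma_2^2(t)}m+o(m^{-1}+n^{-1}).$$

*Proof.* By Lemma 3.2 and Proposition 3.3, $m(\rho_m(t)-\rho(t)-\bar\varphi_t)^2\to0$ in probability for almost every $t$. The sequence $m\bar\varphi_t^{\,2}$ is uniformly integrable, since it is nonnegative and converges in distribution to a limit with the same mean. Lemma 3.4 therefore gives
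$$\mathbb E[(\rho_m(t)-\rho(t)-\bar\varphi_t)^2]=o(m^{-1}).\tag{4.4}$$
Combining this with (4.1) and (4.2) proves (4.3). The bias equals $\mathbb E[\rho_m(t)-\rho(t)-\bar\varphi_t]$, so (4.4) bounds it. The MSE formula follows from (4.3) and the Cauchy–Schwarz inequality. ∎

The same conclusion holds for risk functions with infinitely many jumps.

**Corollary 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $g$ be right-continuous with finite total variation. For almost every $t$, there is $\varphi\in\mathcal L_0^2$ such that*
$$\frac1n\sum_{i=1}^n g(L_{m,i}-t)=\frac1n\sum_{i=1}^n g(L_i-t)+\bar\varphi+R_{mn},\qquad \mathbb E[R_{mn}^2]=o(m^{-1}+n^{-1}).$$

*Proof.* By linearity, we may take $g$ to be the distribution function of an independent variable $T$. Then $g(L_m(x)-t)$ is the probability, over $T$, that $L_m(x)-T\ge t$. The proof of (4.4) uses only the function $\widehat H$, so it applies to the scenario $(X,T)$ and the output $\widehat H-T$. The analogue of (4.2) is $n^{-1}\mathbb E[(g(L_m-t)-g(L-t))^2]=o(n^{-1})$. This holds whenever $L-t$ has no atom at a jump of $g$, which excludes only countably many $t$. ∎

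### 4.2 Central Limit Theorem and Variance Estimators

We use the variance estimators of ZFLW. Let $w(u)=(4\pi)^{-1}(1-\cos u)\mathbf 1\{|u|\le2\pi\}$, and let $w_b(u)=w(u/b)/b$ for a bandwidth $b>0$. Put $\widehat\sigma_{mn}^2=\widehat\sigma_1^2/n+\widehat\sigma_2^2/m$, where $\widehat\sigma_1^2=\rho_{mn}(t)(1-\rho_{mn}(t))$ and
$$\widehat\sigma_2^2=\frac1m\sum_{j=1}^m\Big(\frac1n\sum_{i=1}^nw_b(L_{m,i}-t)\big(\widehat H(X_i,Y_j)-t\big)\Big)^2.$$

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold, and let $t$ be regular. Suppose that $\sigma_1(t)>0$, and that either $\sigma_2(t)>0$ or $n=O(m)$. Then*
$$\frac{\rho_{mn}(t)-\rho(t)}{\sigma_{mn}(t)}\xrightarrow{d}\mathcal N(0,1).$$
*If also $b\to0$, $nb\to\infty$ and $m^{(\theta-1)/2}b\to\infty$, then $\widehat\sigma_{mn}/\sigma_{mn}(t)\to1$ in probability. In that case $\rho_{mn}(t)\pm z_{1-\alpha/2}\widehat\sigma_{mn}$ is an asymptotically exact $1-\alpha$ confidence interval, where $z_{1-\alpha/2}$ is the standard normal quantile.*

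*Proof.* The hypotheses give $\sigma_{mn}^2(t)\ge c(m^{-1}+n^{-1})$. By Proposition 3.3, (4.1) and (4.2),
$$\rho_{mn}(t)-\rho(t)=W_{mn}(t)+o_p(\sigma_{mn}(t)).$$
The two averages in $W_{mn}(t)$ are independent, and each obeys the classical CLT. This gives the normal limit along every subsequence on which their shares of the variance converge, and hence along the whole sequence. In particular, $\widehat\sigma_1$ is consistent. Appendix B proves that $\widehat\sigma_2$ is consistent, and Slutsky's theorem completes the proof. ∎

For example, if $\mathbb E[\widehat H^2]<\infty$ and $m=n$, then for each $\gamma\in(0,1/2)$ the bandwidth $b=m^{-\gamma}$ is admissible at almost every threshold. Theorem 4.11 of ZFLW requires $\gamma<1/5$ and a fourth moment, in addition to its density conditions.

### 4.3 Value-at-Risk

Let $q_\alpha=\inf\{t:\mathbb P(L\le t)\ge\alpha\}$, and let $\widehat q_\alpha$ be the $\lceil n\alpha\rceil$-th smallest of $L_{m,1},\dots,L_{m,n}$.

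**Theorem 4.4.** *Suppose Assumptions 2.1 and 2.2 hold and $L$ has a density. For almost every $\alpha\in(0,1)$, the threshold $q=q_\alpha$ is regular, $p(q)>0$, and*
$$\widehat q_\alpha-q=\frac{W_{mn}(q)}{p(q)}+o_p(m^{-1/2}+n^{-1/2}).$$
*If $\sigma_2(q)>0$ or $n=O(m)$, then $p(q)(\widehat q_\alpha-q)/\sigma_{mn}(q)\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* The function $p$ is a version of the density of $L$. By Lemma 3.2, $L$ is therefore almost surely a regular threshold with $p(L)>0$. For $U$ uniform on $(0,1)$, $q_U$ has the law of $L$, which proves the first two assertions.

Let $r=m^{-1/2}+n^{-1/2}$ and fix $u\in\mathbb R$. Apply Proposition 3.3 with shift $ur$ and scale $(1+|u|)r$, and then (4.1) and (4.2). This gives
$$\rho_{mn}(q+ur)=1-\alpha-p(q)ur+W_{mn}(q)+o_p(r).$$
Also, $\widehat q_\alpha<q+ur$ if and only if $\rho_{mn}(q+ur)\le1-\alpha$.

The variable $Q=W_{mn}(q)/(p(q)r)$ is bounded in probability. Use the last two facts simultaneously for all $u$ in a long finite grid of mesh $\eta$. With probability as close to one as desired for large $m,n$, we obtain $|(\widehat q_\alpha-q)/r-Q|\le2\eta$. This proves the expansion, and the CLT follows as in Theorem 4.3. ∎

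## 5 Exceptional Thresholds and Counterexamples

Exceptional thresholds occur in simple models. Take $X$ uniform on $(-1,1)$, $f(\cdot|x)=\widetilde f$ standard normal, and $H(x,y)=x+y\mathbf 1\{x<0\}$. With $\bar Y=m^{-1}\sum_jY_j$, we have $\rho_m(0)-\rho(0)=\frac12\min\{\bar Y^+,1\}$. Its rescaled limit is half the positive part of a normal variable.

The rate can fail as well. This section determines where, with proofs in Appendix C.

### 5.1 The Size of the Exceptional Set

Take $n=m$ and define
$$\mathcal E_a=\Big\{t:\ \limsup_{m\to\infty}\,m^a\,\mathrm{MSE}[\rho_{mm}(t)]=\infty\Big\}.$$
Let $\mathcal H^\beta$ denote $\beta$-dimensional Hausdorff measure. Thus $\mathcal H^1$ is Lebesgue measure and $\mathcal H^0$ is counting measure.

**Theorem 5.1.** *Let $2/3\le a\le1$ and $\beta=3-2/a$.*

*(I) If Assumption 2.1 holds, $\mathbb E[\widehat H^2]<\infty$, and $L$ has a bounded density, then $\mathcal H^\beta(\mathcal E_a)=0$.*

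*(II) Conversely, let $F\subset(0,1)$ satisfy $\mathcal H^\beta(F)=0$. Then $F\subset\mathcal E_a$ for some model satisfying Assumption 2.1 in which $|H|\le2$, $\mathbb E[\widehat H^2]<\infty$, and $L$ is uniform on $(0,1)$.*

At $a=1$, part (II) shows that "almost every" in Theorem 4.1 cannot be improved. At $a=2/3$, part (I) gives the rate $\Gamma^{-2/3}$ at every threshold. By part (II), no better exponent can be guaranteed in this class at a threshold chosen in advance. The payoff in (II) is bounded, so the slow convergence is caused by the likelihood ratios.

### 5.2 The Moment Condition

**Proposition 5.2.** *There is a model satisfying Assumption 2.1, with $L$ uniform on $(0,1)$ and $\mathbb E[v]<\infty$, in which $\sqrt m(\rho_{mm}(t)-\rho(t))$ is not bounded in probability for any $t$ in a set of positive Lebesgue measure.*

### 5.3 Comparison with Standard Nested Simulation

The standard estimator $\rho^{SNS}_{m'n}(t)$ uses $m'$ fresh inner samples in each of $n$ scenarios. Its rate $\Gamma^{-2/3}$ comes from a bias of order $1/m'$. The next result shows that this bias bound can fail at almost every threshold.

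**Proposition 5.3.** *There is a model satisfying Assumption 2.1, with $L$ uniform on $(0,1)$ and $v\le1$, that has the following property. Let the allocation $(m',n)$ depend only on $\Gamma$, with $m'n\le\Gamma$ and $m'\to\infty$. Then, for every $a>1/2$ and almost every $t\in(0,1)$,*
$$\limsup_{\Gamma\to\infty}\,\Gamma^a\,\mathrm{MSE}[\rho^{SNS}_{m'n}(t)]=\infty.$$

In the same model, the GNS estimator with $m=n=\Gamma$ has MSE $O(\Gamma^{-1})$ at almost every threshold, by Theorem 4.1. Recycling gives every scenario the whole budget, so a bias of $o(m^{-1/2})$ is already negligible.

## 6 Conclusions

Under a moment condition alone, sample recycling attains the canonical MSE rate for loss probabilities at almost every threshold. In the nondegenerate case it also yields a CLT and single-run confidence intervals. Density conditions are therefore needed only to protect a particular threshold. For square-integrable models with a bounded loss density, Theorem 5.1 gives the exact size of the set where slower rates can occur. These results do not certify a given threshold: that requires checking Definition 3.1 for the CLT, and uniform integrability as well for the MSE.

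## A Proofs for results in Section 3

### Proof of Lemma 3.2

The space $\mathcal L_0^2$ is separable and $\mathbb E\|\xi_X\|^\theta<\infty$. Hence there are finitely valued measurable maps $x\mapsto\xi^{(l)}_x\in\mathcal L^2_0$ such that $V_l=\|\xi_X-\xi_X^{(l)}\|^\theta$ satisfies $\sum_l\mathbb E[V_l]<\infty$.

The corresponding functions $G_k$ are monotone and countable in number. They are therefore all differentiable at almost every $t$. Lebesgue's theorem, applied to the monotone function $u\mapsto\mathbb E[V_l;L\le u]$, gives $\int D_t[V_l]\,dt\le2\mathbb E[V_l]$. Thus $\sum_lD_t[V_l]<\infty$ for almost every $t$, and almost every $t$ is regular.

Now let $t$ be regular, and take an approximation as in Definition 3.1. Put $p_k=-G_k'(t)$ and $\varphi'=\sum_kp_k\zeta_k$. Then $p(t)=\sum_kp_k$ exists, $D_t[1]=2p(t)$, and $(2r)^{-1}\mathbb E[\xi'_X;\delta\le r]\to\varphi'$. Since $v\le\max_k\|\zeta_k\|+\|\xi_X-\xi_X'\|$, we get $D_t[1+v^\theta]<\infty$, and hence $M_t[1+v^\theta]<\infty$.

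By Hölder's inequality,
$$\limsup_{r\downarrow0}\frac1{2r}\,\mathbb E[\|\xi_X-\xi_X'\|;\delta\le r]\le p(t)^{1-1/\theta}\epsilon^{1/\theta}.$$
As $\epsilon$ is arbitrary, the family in (3.2) is Cauchy as $r\downarrow0$. Its limit satisfies
$$\|\varphi_t-\varphi'\|\le p(t)^{1-1/\theta}\epsilon^{1/\theta}.\tag{A.1}$$
∎

### Proof of Proposition 3.3

Fix $\eta\in(0,1)$ and use Definition 3.1 with $\epsilon=\eta^4$. Constants $C$ in this proof do not depend on $\eta$. Put $\Delta=\bar\xi_X-s$ and $\Delta'=\bar\xi'_X-s$, so that $\rho_m(t+s)=\mathbb P_X(L+\Delta\ge t)$.

By (2.1), $\bar\zeta_k=O_p(r)$. For each fixed $u$, differentiability of the $G_k$ gives
$$\begin{aligned}\mathbb P_X(L+\Delta'\ge t+ur)&=\sum_kG_k(t+ur+s-\bar\zeta_k)\\&=\rho(t)-p(t)(ur+s)+\bar\varphi'+o_p(r).\end{aligned}\tag{A.2}$$

Suppose that exactly one of $L+\Delta\ge t$ and $L+\Delta'\ge t$ holds. Then $t-L$ lies between $\Delta$ and $\Delta'$, so at least one of the following events occurs:
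$$\begin{aligned}B_1&=\{|L+\Delta'-t|<\eta r\},\\B_2&=\{\delta\le r/\eta,\ |\Delta-\Delta'|\ge\eta r\},\\B_3&=\{r/\eta<\delta\le\max(|\Delta|,|\Delta'|)\}.\end{aligned}$$
We bound their probabilities in turn.

(I) Equation (A.2) with $u=\pm\eta$ gives $\mathbb P_X(B_1)\le2p(t)\eta r+o_p(r)$.

(II) By (2.1) and $m^{-1/2}\le r$, we have $\mathbb E[|\Delta-\Delta'|^\theta\mid X]\le r^\theta\|\xi_X-\xi'_X\|^\theta$. Markov's inequality then gives
$$\mathbb P(B_2)\le\eta^{-\theta}\,\mathbb E[\|\xi_X-\xi_X'\|^\theta;\delta\le r/\eta]\le(\eta^{3-\theta}+o(1))\,r.$$

(III) Let $V=(1+v)^\theta+(1+\|\xi_X'\|)^\theta$. Then $\mathbb E[|\Delta|^\theta+|\Delta'|^\theta\mid X]\le r^\theta V$. Also $D_t[V]\le C$, by Lemma 3.2 and $\|\xi'_X\|\le v+\|\xi_X-\xi'_X\|$. Markov's inequality and the limiting form of (3.1) give
$$\mathbb P(B_3)\le r^\theta\,\mathbb E[V\delta^{-\theta};\delta>r/\eta]\le(C\eta^{\theta-1}+o(1))\,r.$$

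Finally, (A.1) and (2.1) give $\mathbb E|\bar\varphi_t-\bar\varphi'|\le C\eta r$. Combine these bounds with (A.2) at $u=0$. The quantity
$$r^{-1}\,|\rho_m(t+s)-\rho(t)+p(t)s-\bar\varphi_t|$$
is at most $o_p(1)$ plus a nonnegative variable whose mean has upper limit at most $C\eta^{\theta-1}$. Apply Markov's inequality and let $\eta\downarrow0$. ∎

### Proof of Lemma 3.4

We use two known inequalities.

*Fefferman–Stein inequality* (1971, Theorem 1). Let $1<\nu<\infty$, let $\|\cdot\|_\nu$ be the norm of $\mathcal L^\nu(\widetilde f)$, and let $\mathcal M$ be the centered Hardy–Littlewood maximal operator in the first variable. For measurable $h\ge0$,
$$|\{t:\|\mathcal Mh(t,\cdot)\|_\nu>\lambda\}|\le\frac{C_\nu}\lambda\int\|h(u,\cdot)\|_\nu\,du.$$
The original statement is for $\ell^\nu$. This form follows by conditioning on increasing finite partitions of the $y$-space, followed by martingale convergence and Fatou's lemma.

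*Hoffmann-Jørgensen inequality* (Ledoux and Talagrand, 1991, Proposition 6.7). Let $S^*$ be the largest norm of a partial sum of finitely many independent random vectors, and let $J^*$ be the largest norm of a summand. Then
$$\mathbb P(S^*>4u)\le\mathbb P(S^*>u)^2+\mathbb P(J^*>u).$$

*Step 1: an envelope for the effect of one inner sample.* Define
$$\Xi_t(y)=\big(c_\theta M_t[|\xi_X(y)|^\theta]\big)^{1/\theta}.$$
We claim that $\mathbb E[\Xi_t(Y)^2]<\infty$ for almost every $t$.

Take $\nu=2/\theta>1$ and
$$h_l(u,y)=\tfrac l2\,\mathbb E\big[|\xi_X(y)|^\theta;|L-u|\le1/l\big].$$
Since $\||\xi_x|^\theta\|_\nu=v(x)^\theta$, Minkowski's integral inequality gives $\int\|h_l(u,\cdot)\|_\nu\,du\le\mathbb E[v^\theta]$.

The integral of $h_l(\cdot,y)$ over $|u-t|\le r+1/l$ is at least $\mathbb E[|\xi_X(y)|^\theta;\delta\le r]$. Therefore
$$M_t[|\xi_X(y)|^\theta]\le2\liminf_{l\to\infty}\mathcal Mh_l(t,y).$$
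Fatou's lemma, first in $y$ and then in $t$, and the Fefferman–Stein inequality yield
$$|\{t:\|\Xi_t^\theta\|_\nu>2c_\theta\lambda\}|\le C_\nu\,\mathbb E[v^\theta]/\lambda.$$
Letting $\lambda\to\infty$ proves the claim.

*Step 2: a tail bound.* Fix a regular $t$ with $\mathbb E[\Xi_t(Y)^2]<\infty$. For functions $z$ of the scenario, define the weighted $\mathcal L^\theta$ norm
$$\|z\|_{(r)}=\big(r^{\theta-1}\,\mathbb E[|z(X)|^\theta\delta^{-\theta};\delta>r]\big)^{1/\theta},$$
where the expectation is over $X$ only. Let $S_k(x)=\sum_{j\le k}\xi_x(Y_j)$.

By (3.1), the $j$-th summand has norm at most $\Xi_t(Y_j)$, for every $r$. Minkowski's integral inequality with exponent $2/\theta$, (2.1) and (3.1) give
$$\mathbb E\|S_m\|_{(r)}^2\le m\,(c_\theta M_t[v^\theta])^{2/\theta}=:C_1m,$$
again for every $r$. Moreover,
$$|\rho_m(t)-\rho(t)|\le\mathbb P_X\big(\delta\le|S_m(X)|/m\big)\le rM_t[1]+r^{1-\theta}\|S_m/m\|_{(r)}^\theta.\tag{A.3}$$

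Set $T_m=\sqrt m\,|\rho_m(t)-\rho(t)|/(4M_t[1]+4)$. For a given $\lambda>0$, choose $r=4\lambda/\sqrt m$. By (A.3), $T_m>\lambda$ implies $\|S_m\|_{(r)}>4\lambda\sqrt m$.

The sequence $\|S_k\|_{(r)}$ is a submartingale, so Doob's inequality gives $\mathbb P(\max_{k\le m}\|S_k\|_{(r)}>\lambda\sqrt m)\le C_1\lambda^{-2}$. The Hoffmann-Jørgensen inequality now yields
$$\mathbb P(T_m>\lambda)\le C_1^2\lambda^{-4}+m\,\mathbb P\big(\Xi_t(Y)>\lambda\sqrt m\big).$$
Multiplying by $2\lambda$ and integrating over $\lambda>R$, we obtain
$$\mathbb E[(T_m^2-R^2)^+]\le C_1^2R^{-2}+\mathbb E[(\Xi_t(Y)^2-mR^2)^+].$$
The right side tends to zero as $R\to\infty$, uniformly in $m\ge1$. ∎

## B Proof of variance consistency in Theorem 4.3

Write $|\zeta|_m^2=m^{-1}\sum_j\zeta(Y_j)^2$, and define
$$\widehat\psi=\frac1n\sum_{i=1}^nw_b(L_{m,i}-t)\big(\widehat H(X_i,\cdot)-t\big),\qquad\psi=\frac1n\sum_{i=1}^nw_b(L_i-t)\big(\widehat H(X_i,\cdot)-t\big).$$
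Then $\widehat\sigma_2=|\widehat\psi|_m$, and $|\varphi_t|_m\to\sigma_2(t)$ by the law of large numbers. It suffices to show that $|\widehat\psi-\psi|_m$ and $|\psi-\varphi_t|_m$ tend to zero in mean.

(I) *The difference $\widehat\psi-\psi$.* For $u\neq0$,
$$|w_b(u+z)-w_b(u)|\le Cb^{-1}\min\{1,|z|/|u|\}.$$
For $|u|\le4\pi b$, this follows because $w$ is bounded and Lipschitz. For $|u|>4\pi b$, the left side vanishes unless $|z|\ge|u|/2$.

Given $X$, the mean square of $|\widehat H(X,\cdot)-t|_m$ is $v^2+\delta^2$. Use the conditional Cauchy–Schwarz inequality, (2.1), and $\min\{1,z\}\le z^{\theta-1}$ for $z\ge0$. They give
$$\begin{aligned}\mathbb E|\widehat\psi-\psi|_m&\le\frac Cb\,\mathbb E\Big[(v+\delta)\min\Big\{1,\frac v{\delta\sqrt m}\Big\}\Big]\\&\le\frac Cb\Big(m^{-(\theta-1)/2}\,\mathbb E[v^\theta\delta^{1-\theta}]+m^{-1/2}\,\mathbb E[v]\Big).\end{aligned}$$
Because $\theta<2$, splitting $\{\delta\le1\}$ into dyadic ranges shows that
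$$\mathbb E[v^\theta\delta^{1-\theta}]\le\mathbb E[v^\theta]+M_t[v^\theta]\sum_{k\ge0}2^{(k+1)(\theta-1)-k}<\infty.$$
The bound therefore tends to zero, since $m^{(\theta-1)/2}b\to\infty$.

(II) *The difference $\psi-\varphi_t$.* The function $\psi$ does not depend on the inner samples, so $\mathbb E|\psi-\varphi_t|_m\le\mathbb E\|\psi-\varphi_t\|$. It is an average of $n$ independent copies of $\Psi=w_b(L-t)(\xi_X+L-t)$.

We have $|\mathbb E[w_b(L-t)(L-t)]|\le C\,\mathbb P(\delta\le2\pi b)\to0$. Since $w$ is even and integrates to one, (3.2) gives
$$\mathbb E[w_b(L-t)\xi_X]=-\int_0^{2\pi}w'(u)\,\frac{\mathbb E[\xi_X;\delta\le ub]}b\,du\ \longrightarrow\ -\varphi_t\int_0^{2\pi}2uw'(u)\,du=\varphi_t.$$
Hence $\mathbb E[\Psi]\to\varphi_t$.

Lemma 3.2 gives $\mathbb E\|\Psi\|^\theta\le Cb^{1-\theta}$. Independent centered Hilbert-space variables satisfy $\mathbb E\|\sum_iZ_i\|^\theta\le C\sum_i\mathbb E\|Z_i\|^\theta$ (Ledoux and Talagrand, 1991, Section 9.2). Thus $\mathbb E\|\psi-\mathbb E[\Psi]\|^\theta\le C(nb)^{1-\theta}\to0$. ∎

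## C Proofs for results in Section 5

### Proof of Theorem 5.1(I)

For $a=1$, apply Theorem 4.1. Suppose $a<1$, so that $0\le\beta<1$.

The measure $\Lambda(A)=\mathbb E[v^2;L\in A]$ is finite. For a finite measure, the set where $\limsup_{u\downarrow0}u^{-\beta}\Lambda([t-u,t+u])=\infty$ is $\mathcal H^\beta$-null (Mattila, 1995, Theorem 6.9). For $\beta=0$ this set is empty.

Outside it, $\mathbb E[v^2;\delta\le u]\le Cu^\beta$ for all $u>0$. The bounded density and the Cauchy–Schwarz inequality then give $\mathbb E[v;\delta\le u]\le Cu^{(1+\beta)/2}$. By the Minkowski and Chebyshev inequalities, for any $r>0$,
$$\begin{aligned}\big(\mathbb E[(\rho_m(t)-\rho(t))^2]\big)^{1/2}&\le\mathbb E\min\Big\{1,\frac v{\delta\sqrt m}\Big\}\\&\le Cr+\frac1{\sqrt m}\sum_{k\ge0}\frac{\mathbb E[v;\delta\le2^{k+1}r]}{2^kr}\\&\le Cr+Cm^{-1/2}r^{(\beta-1)/2}.\end{aligned}$$
Choose $r=m^{-1/(3-\beta)}=m^{-a/2}$. Both terms are then $O(m^{-a/2})$. Since $\mathbb E[(\rho_{mm}(t)-\rho_m(t))^2]\le1/(4m)$, we conclude that $t\notin\mathcal E_a$. ∎

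### Proof of Theorem 5.1(II)

If $\beta=0$, then $F$ is empty and there is nothing to prove. Let $0<\beta\le1$.

*The model.* For each $k\ge1$, choose an open set $O_k$ with $F\subset O_k\subset(0,1)$ whose component intervals $J$ satisfy $\sum_J|J|^\beta\le16^{-k}$. Such a set exists because $\mathcal H^\beta(F)=0$, and merging overlapping intervals of a cover does not increase this sum when $\beta\le1$.

Let $X=(\ell,k)$, where $\ell$ is uniform on $(0,1)$ and the independent label $k\ge1$ has probability $2^{-k}$. Under $\widetilde f$, let $Y=(U,Z)$, with $U$ uniform on $(0,1)$ and $Z$ an independent standard normal variable. If $\ell$ lies in a component $J$ of $O_k$, put
$$\kappa=16^k|J|^{\beta-1}\ge1,\qquad\xi_x(u,z)=\kappa z\,\mathbf 1\{u\le1/\kappa\}.$$
Otherwise put $\xi_x=0$. Set $\widehat H(x,y)=\ell+\xi_x(y)$. Then $L=\ell$, and
$$\mathbb E[v^2]=\sum_k2^{-k}\sum_J16^k|J|^\beta\le1.$$
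This $\widehat H$ is the weighted output of the model
$$f(y|x)=\widetilde f(y)\,\frac{1+|\xi_x(y)|}{1+\mathbb E|\xi_x(Y)|},\qquad H(x,y)=\widehat H(x,y)\,\frac{\widetilde f(y)}{f(y|x)}.$$
Since $\mathbb E|\xi_x(Y)|\le1$, we have $|H|\le2$.

*The lower bound.* Fix $t\in F$ and $k$. Let $J$ be the component of $O_k$ containing $t$. Put $r=|J|\le1/16$ and $m=\lceil\kappa/r^2\rceil$. Constants $c$ below do not depend on $k$.

Let $\mathcal G=\sigma(U_1,\dots,U_m)$ and $N=\#\{j:U_j\le1/\kappa\}$. Chebyshev's inequality gives $\mathbb P(N<m/(2\kappa))\le4\kappa/m\le1/2$.

All scenarios in $J\times\{k\}$ have the same inner error $\bar\xi$. Given $\mathcal G$, it is centered normal with variance $\kappa^2N/m^2$. On $\{N\ge m/(2\kappa)\}$, this variance is at least $r^2/4$.

These scenarios contribute $Q=2^{-k}|\{\ell\in J:\ell+\bar\xi\ge t\}|$ to $\rho_m(t)$. We have $Q=2^{-k}r$ if $\bar\xi\ge r$, and $Q=0$ if $\bar\xi\le-r$. On $\{N\ge m/(2\kappa)\}$, both events have conditional probability at least $\mathbb P(Z\ge2)$. Hence $\mathbb E[\mathrm{Var}(Q\mid\mathcal G)]\ge c\,4^{-k}r^2$.

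Given $\mathcal G$, both $Q$ and $\rho_m(t)-Q$ are nondecreasing functions of the independent variables $Z_1,\dots,Z_m$. By Harris' inequality, their conditional covariance is nonnegative. Therefore
$$\mathrm{MSE}[\rho_{mm}(t)]\ge\mathrm{Var}[\rho_m(t)]\ge\mathbb E[\mathrm{Var}(Q\mid\mathcal G)]\ge c\,4^{-k}r^2.$$
Finally, $m\ge16^kr^{\beta-3}$ and $a(3-\beta)=2$. Thus
$$m^a\,\mathrm{MSE}[\rho_{mm}(t)]\ge c\,(16^{2/3}/4)^k.$$
As $k\to\infty$, both $m$ and this bound tend to infinity. Hence $t\in\mathcal E_a$. ∎

### Proof of Proposition 5.2

By Assani et al. (2005, Theorem 9(3)), there is a nonnegative $v\in\mathcal L^1(0,1)$ such that
$$\sup_{\lambda>0}\ \lambda\,|\{x\in(0,t):v(x)>\lambda(t-x)\}|=\infty$$
for all $t$ in a set of positive measure. The sets have measure at most one, so the divergence occurs as $\lambda\to\infty$.

Take $X$ uniform on $(0,1)$, $f(\cdot|x)=\widetilde f$ standard normal, and $H(x,y)=x+v(x)y$. For $\lambda\ge1$, let $m=\lfloor\lambda^2\rfloor$. The event $\{\bar Y\ge m^{-1/2}\}$ has a fixed positive probability. On it,
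$$\sqrt m\,(\rho_m(t)-\rho(t))\ge\tfrac\lambda2\,|\{x\in(0,t):v(x)>\lambda(t-x)\}|.$$
The left side is therefore not bounded in probability. Since $\sqrt m(\rho_{mm}(t)-\rho_m(t))$ has second moment at most $1/4$, the claim follows. ∎

### Proof of Proposition 5.3

Define on $\mathbb R$ the function
$$h(\ell)=\frac12+\frac14\sum_{j\ge1}j^{-2}\cos(2^j\ell),$$
which takes values in $(0,1)$. Let $X=(\ell,B)$, where $\ell$ is uniform on $(0,1)$ and, given $\ell$, $B$ is Bernoulli with mean $h(\ell)$. Take $f(\cdot|x)=\widetilde f$ standard normal and $H=\ell+BY$.

Let $\bar\Phi$ be the standard normal tail function. With $k$ inner samples per scenario, the bias is
$$\mathrm{Bias}_k(t)=\int_0^th(t-u)\bar\Phi(u\sqrt k)\,du-\int_0^{1-t}h(t+u)\bar\Phi(u\sqrt k)\,du.$$
Fix a compact $A\subset(0,1)$ with $|A|>0$. Extending both integrals to infinity changes them by $O(e^{-ck})$, uniformly on $A$. Integration by parts gives
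$$\int_0^\infty\sin(\omega u)\bar\Phi(u\sqrt k)\,du=\frac{1-e^{-\omega^2/(2k)}}{2\omega}.$$
Hence, on $A$,
$$\mathrm{Bias}_k(t)=\sum_{j\ge1}d_j\sin(2^jt)+O(e^{-ck}),\qquad d_j=\frac{1-e^{-4^j/(2k)}}{4j^22^j}.$$

Let $i=\lceil\log_4k\rceil$. Then $d_i\ge c\,k^{-1/2}(\log k)^{-2}$. We also have $\sum_jd_j\le Cd_i$, using $d_j\le2^j/(8kj^2)$ for $j\le i$ and $d_j\le1/(4j^22^j)$ for $j>i$.

For $j\neq i$, $|2^i\pm2^j|\ge2^{i-1}$. The Riemann–Lebesgue lemma therefore gives $\int_A\sin(2^it)\sin(2^jt)\,dt\to0$ as $k\to\infty$, uniformly in $j\neq i$. It also gives $\int_A\sin^2(2^it)\,dt\to|A|/2$. Consequently
$$\int_A\mathrm{Bias}_k(t)\sin(2^it)\,dt=(|A|/2+o(1))\,d_i,$$
and $\sup_{t\in A}|\mathrm{Bias}_k(t)|\ge c\,k^{-1/2}(\log k)^{-2}$ for all large $k$.

Suppose the upper limit in the proposition were finite on a set of positive measure. Then $\mathrm{MSE}\le C\Gamma^{-a}$ would hold for all $\Gamma$, uniformly on some such compact set $A$. The bias bound with $k=m'$ forces $m'(\log m')^4\ge c\,\Gamma^a$. For $t\in A$, the variance is asymptotic to $t(1-t)/n$, which forces $n\ge c\,\Gamma^a$. Since $2a>1$, these two bounds contradict $m'n\le\Gamma$. ∎
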